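# Registration of Folded Records: A Sharp Hölder Threshold and Minimax Exponents for Brownian Curves

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel-matched registration aligns two noisy records of one curve, and its theory assumes an increasing time transformation. We determine how far this assumption can be relaxed when the curve is a typical Brownian path. Put $\alpha_*=(\sqrt{17}-1)/4$. Every non-constant transformation of Hölder exponent $\alpha\ge\alpha_*$, however often it reverses direction, is identifiable among all continuous transformations. Kernel matching over a compact class estimates it consistently, under conditions on the design, errors and bandwidths. For every $\alpha<\alpha_*$ we construct two $\alpha$-Hölder transformations that produce the same record. For $\alpha_*\le\alpha\le1$, equally spaced observations and sub-Gaussian errors that may be dependent, the minimax risk in the supremum norm over a Hölder ball with fixed end points is $n^{-(\alpha-\alpha_*)/(1+\alpha)+o(1)}$. Without errors it is $n^{-(\alpha-\alpha_*)+o(1)}$. For independent normal errors we show only that it lies between these two rates.

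*Keywords*: Curve alignment, Ice core data, Identifiability, Minimax lower bound, Mountain climbing problem, Warping function

## 1. Introduction

Suppose that one curve is recorded twice and that the clock of the second record is distorted, so that
$$y_1(t)=m(t)+e_1(t),\qquad y_2(s)=m(g_0(s))+e_2(s).\tag{1.1}$$
Registration is the estimation of the warping function $g_0$. Landmark matching (Kneip and Gasser, 1992), dynamic time warping (Wang and Gasser, 1997) and continuous monotone registration (Ramsay and Li, 1998) all take $g_0$ to be increasing.

Bhaumik *et al.* (2017) studied (1.1) for pairs of ice core records, whose numerous sharp peaks set them apart from growth curves. They showed that an increasing $g_0$ is identifiable among increasing functions that agree with it somewhere, provided that $m$ has finite level sets. The consistency of their kernel-matched estimator rests on this result.

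Age need not increase with depth in an ice core. Part of the deep Vostok core is overturned (Raynaud *et al.*, 2005), and the folded part of the NEEM core was dated by matching it with other records (NEEM community members, 2013). The kernel-matching criterion is defined for such warping functions too, but identifiability can fail. If $m(t)=|t-1/2|$ and $g_0$ visits $1/2$ twice, then $g_0$ can be reflected about $1/2$ between the visits without changing the record. One may hope that sharp features at every scale will remove this ambiguity. We examine that hope for the standard curve with such features, a Brownian path.

Two warping functions with $m\circ g=m\circ g_0$ describe two climbers who walk on the graph of $m$ and remain at equal heights. The mountain climbing theorem (Homma, 1952; Keleti, 1993) provides such walks on any two mountains of equal height without plateaux. Roughness of $m$ therefore cannot exclude a false alignment. It can only force the climbers to turn back very often, and the question is how often.

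The closest earlier work is that of Pete (2008) on corner percolation, whose contours are traced by two climbers on random walk mountains. He proved that the expected length of a typical contour grows as the power $(1+\sqrt{17})/4$ of its diameter. He conjectured that this is also the dimension of the level curves of additive Brownian motion found by Dalang and Mountford (2001). Our threshold $\alpha_*$ is the reciprocal of his exponent. In a different direction, Burdzy (1993) studied the recovery of the components of an iterated Brownian motion. There the inner function is independent of the outer one, whereas $g_0$ here may depend on $m$.

Registration requires more than the size of a level curve. We decide what happens at the critical exponent itself. We show that the same exponent governs climbers whose heights agree only approximately, although they can take short cuts. We then turn this stability result into matching minimax exponents. For Lipschitz warping functions, equally spaced observations and possibly dependent sub-Gaussian errors, the rate is $n^{-(5-\sqrt{17})/8+o(1)}$, or about $n^{-0.11}$, and knowledge of $m$ does not improve it.

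The model is set out in § 2. Identifiability and consistency are treated in § 3, and rates of convergence in § 4. Limitations are discussed in § 5. All proofs are in the Appendix.

## 2. Model and Methodology

Let $m$ be a path of standard two-sided Brownian motion. The path is drawn once and then held fixed, and all four theorems hold for almost every $m$. The data are
$$y_{1i}=m(t_i)+e_{1i}\quad(i=1,\dots,n_1),\qquad y_{2j}=m(g_0(s_j))+e_{2j}\quad(j=1,\dots,n_2).\tag{2.1}$$
Let $\mathbb G$ be the class of all continuous maps of $[0,1]$ into itself, with the supremum norm $\|\cdot\|$. For $0<\alpha\le1$ and a fixed $R>1$, put
$$\mathbb H_\alpha=\{g\in\mathbb G:\ g(0)=0,\ g(1)=1,\ |g(s)-g(s')|\le R|s-s'|^\alpha\text{ for all }s,s'\}.$$
Neither class imposes monotonicity. We write
$$q=\frac{1+\sqrt{17}}2,\qquad \alpha_*=\frac2q=\frac{\sqrt{17}-1}4=0.7807\ldots.$$

The kernel-matched estimator $\hat g_n$ of Bhaumik *et al.* (2017) maximizes
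$$L_n(g)=\frac{\sum_{i,j}K_1\{(t_i-g(s_j))/h_t\}\,h_y^{-1}K_2\{(y_{1i}-y_{2j})/h_y\}}{\sum_{i,j}K_1\{(t_i-g(s_j))/h_t\}}\tag{2.2}$$
over a class $\mathbb G_0$. For rates of convergence we use a minimum distance estimator,
$$\check g_n\in\arg\min_{g\in\mathbb H_\alpha}\|\hat m_1\circ g-\hat m_2\|.\tag{2.3}$$
Here $\hat m_k$ interpolates linearly the means of the $k$th data set over bins of equal width, and is constant beyond the outermost bin centres.

## 3. Identifiability and consistency

We first find the exact amount of regularity that can replace monotonicity.

**Theorem 3.1.** *For almost every $m$ the following statements hold.*

*(a) Let $g_0\in\mathbb G$ be non-constant and Hölder continuous with exponent $\alpha_*$, or more generally of finite $(1/\alpha_*)$-variation. If $g\in\mathbb G$ and $m\circ g=m\circ g_0$, then $g=g_0$.*

*(b) For every $\alpha<\alpha_*$ and $R>1$ there are distinct $g_0,g\in\mathbb H_\alpha$ with $m\circ g=m\circ g_0$.*

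Part (a) does not require a point at which $g$ and $g_0$ are known to agree. By part (b), no estimator is consistent throughout $\mathbb H_\alpha$ when $\alpha<\alpha_*$, even if $m$ is known and there are no errors.

At and above the threshold, the criterion (2.2) needs no modification.

**Theorem 3.2.** *Let $g_0$ be as in Theorem 3.1(a), and let $\mathbb G_0$ be a compact subset of $\mathbb G$ containing it. Assume the following.*

**B1** *The $t_i$, $s_j$, $e_{1i}$ and $e_{2j}$ are independent samples from bounded densities $f_1$, $f_2$, $f_{e_1}$ and $f_{e_2}$. The density $f_1$ is continuous and positive on a neighbourhood of $[0,1]$, and $f_2$ is supported on $[0,1]$ and positive on $(0,1)$. The error densities are continuous, symmetric about zero and strictly unimodal.*

**B2** *The kernels are continuous probability densities of bounded variation.*

**B3** *$n_1,n_2\to\infty$, $h_t,h_y\to0$ and $n_1h_th_y/\log n_1\to\infty$.*

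*Then, for almost every $m$, $\|\hat g_n-g_0\|\to0$ in probability.*

The bandwidth condition is stronger than that of Bhaumik *et al.* (2017). It permits a direct proof that does not involve the derivative of $g$.

## 4. Rates of convergence

The accuracy of registration depends on how different two warping functions can be when their records are close. In the spirit of Donoho and Liu (1991), define
$$\omega_\alpha(\varepsilon)=\sup\{\|g-g_0\|:\ g,g_0\in\mathbb H_\alpha,\ \|m\circ g-m\circ g_0\|\le\varepsilon\}.$$
Terms written $o(1)$ may depend on $m$ and on the fixed parameters.

**Theorem 4.1.** *For almost every $m$ the following statements hold as $\varepsilon\downarrow0$.*

*(a) If $\alpha_*\le\alpha\le1$, then $\omega_\alpha(\varepsilon)=\varepsilon^{2(1-\alpha_*/\alpha)+o(1)}$.*

*(b) Fix a non-constant $g_0\in\mathbb G$ with finitely many monotone pieces. Then $\|g-g_0\|\le\varepsilon^{2+o(1)}$, uniformly over $g\in\mathbb G$ with $\|m\circ g-m\circ g_0\|\le\varepsilon$.*

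We now pass to the risk, under two further assumptions.

**B4** Each data set has $n$ observations, taken at $t_i=s_i=i/n$.

**B5** The error vector $e\in\mathbb R^{2n}$ satisfies $E\exp(a^{\mathsf T}e)\le\exp(\sigma^2|a|^2/2)$ for all $a\in\mathbb R^{2n}$, where $\sigma\ge0$ is fixed.

Assumption B5 covers independent $N(0,\sigma^2)$ errors and also allows serial dependence. For an estimator $\tilde g$, let $\mathcal R_n(\tilde g)$ be the supremum of $E\|\tilde g-g_0\|$ over $g_0\in\mathbb H_\alpha$ and over all error distributions satisfying B5.

**Theorem 4.2.** *Assume B4 and B5, let $\alpha_*\le\alpha\le1$, and put*
$$\beta=\frac{\alpha-\alpha_*}{1+\alpha}\quad\text{if }\sigma>0,\qquad \beta=\alpha-\alpha_*\quad\text{if }\sigma=0.$$
*For almost every $m$ the following statements hold.*

*(a) $\inf_{\tilde g}\mathcal R_n(\tilde g)\ge n^{-\beta+o(1)}$, even if the estimators may depend on $m$.*

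*(b) $\mathcal R_n(\check g_n)\le n^{-\beta+o(1)}$, if the bins in (2.3) have width of order $n^{-1/(1+\alpha)}$ when $\sigma>0$ and contain one observation each when $\sigma=0$.*

At $\alpha=\alpha_*$ the warping function is thus identifiable, but no polynomial rate is possible. The slow rates come from heavy folding. At a fixed $g_0\in\mathbb H_1$ with finitely many folds, Theorem 4.1(b) and the proof of Theorem 4.2(b) show that $\check g_n$ has error at most $n^{-1/2+o(1)}$.

## 5. Discussion

For Brownian curves, monotonicity can be replaced by Hölder continuity precisely down to the exponent $\alpha_*$. Because the theorems are almost sure statements, they extend to continuous processes whose increments on $[0,1]$ have a law absolutely continuous with respect to that of a multiple of Brownian motion. An Ornstein–Uhlenbeck process with a smooth trend is an example.

Three questions are not settled here. First, the lower bound for $\sigma>0$ uses dependent errors. The proof for $\sigma=0$ applies to any fixed error distribution, so for independent normal errors the minimax risk lies between $n^{-(\alpha-\alpha_*)+o(1)}$ and $n^{-(\alpha-\alpha_*)/(1+\alpha)+o(1)}$. We do not know its exponent. Secondly, we have proved consistency, but no rate, for the kernel-matched estimator itself. Thirdly, the proofs use the Markov property of $m$ and do not cover fractional Brownian motion.

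## Appendix: Proofs of theoretical results

Intervals are *non-overlapping* if their interiors are disjoint. The $p$-variation of a function or sequence is the supremum, over partitions, of the sum of the $p$th powers of its absolute increments. A *dyadic* number is one of the form $2^{-j}$. We begin with three lemmas that are used throughout.

A *crossing* of $[x,y]$ by a continuous function $X$ is a compact interval whose end points are mapped to $x$ and $y$ and whose interior is mapped into $(x,y)$. We always read a crossing from its low end to its high end, reversing time if necessary, and call the resulting path an *ascent*. The *fall* of an ascent is $\max_{t\le t'}\{X(t)-X(t')\}$.

A *leg* consists of a crossing $I$ by $X$ and a crossing $I'$ by $Y$ of the same interval $[x,y]$. It has *range* $[x,y]$ and *height* $y-x$. Its two *corners* are the pair of low ends and the pair of high ends. For $x<u\le y$, the unique crossings of $[x,u]$ in $I$ and $I'$ form an *initial leg*. Terminal legs are defined symmetrically.

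Suppose that $X$ has fall $d$ on $I$, attained uniquely, from level $u$ to level $v=u-d$. Suppose also that $Y$ has fall $d'<d$ on $I'$. Then $I$ divides into crossings $I_1,I_2,I_3$ of $[x,u]$, $[v,u]$ and $[v,y]$. Since $d'<d$, the interval $I'$ contains exactly one crossing of each of these ranges. We say that the leg *splits* into these three children, with *margin*
$$\min(v-x,\ y-u,\ d-d').$$
The children form a chain from one corner of the parent to the other, consecutive children sharing a corner. The definition is symmetric when $Y$ has the larger fall.

For continuous $g_1,g_2$, write $h_1=X\circ g_1$ and $h_2=Y\circ g_2$. The pair is *$\varepsilon$-matched* if $|h_1-h_2|\le\varepsilon$. An *$\varepsilon$-passage* of a leg is an $\varepsilon$-matched pair on a compact interval, with values in $I\times I'$, such that both heights are at most $x+\varepsilon$ at one end and at least $y-\varepsilon$ at the other.

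**Lemma A.1.** *Consider an $\varepsilon$-passage of a leg with range $[x,y]$.*

*(a) If $\varepsilon=0$, or if both falls are less than $u-x-\varepsilon$, it contains an $\varepsilon$-passage of the initial leg with range $[x,u]$. The symmetric statement holds for terminal legs.*

*(b) If the leg splits with margin greater than $\varepsilon$, it contains non-overlapping $\varepsilon$-passages of the three children.*

*Proof.* Orient the passage upwards. In (a), the hypothesis places the starting point in the initial leg. Stop when $\max(h_1,h_2)$ first equals $u$, or at the end of the passage if this never happens.

In (b), let $X$ have the larger fall. Part (a) gives a passage of the first child that ends no later than the first time $h_1=u$. It also gives a passage of the third child that begins no earlier than the last time $h_1=v$. Since $g_1$ travels from $I_1$ to $I_3$, there is an interval on which it stays in $I_2$ while $h_1$ goes from $u$ to $v$. This interval lies between the two passages.

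Within it, let $s''$ be the first time that $\min(h_1,h_2)\le v$, and let $s'$ be the last earlier time that $\max(h_1,h_2)\ge u$. Both heights are at least $u-\varepsilon$ at $s'$, at most $v+\varepsilon$ at $s''$, and in $(v,u)$ in between. Hence $g_2([s',s''])$ lies in the closure of one component of $\{v<Y<u\}$. If $Y$ took equal values at the two ends of this component, its fall would be at least $d-\varepsilon>d'$. The closure is therefore the crossing of $[v,u]$, and $[s',s'']$ gives a passage of the middle child. ∎

The tolerance $\varepsilon$ does not increase in Lemma A.1, so the lemma can be iterated.

Let $Q_\ell$ be the law of a three-dimensional Bessel process started at $0$ and stopped at the time $T$ when it hits $\ell$. Here $ET=\ell^2/3$. We use the following classical facts (Williams, 1974; Revuz and Yor, 1999, Chapters VII and XII).

* The law $Q_\ell$ is invariant under $X\mapsto\ell-X(T-\cdot)$. The successive crossings of an interval of length $\ell$ by Brownian motion are independent ascents with law $Q_\ell$.
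* The excursions of Brownian motion below its running maximum form a Poisson process, in which the starting level $u$ and the depth $d$ have intensity $d^{-2}$. Under $Q_\ell$ the intensity is restricted to $d<u<\ell$.
* Given that a Brownian excursion has depth or height $d$, its two halves are independent ascents with law $Q_d$.

Let $Q_{\ell,r}$ be $Q_\ell$ conditioned on having fall less than $r$. This restricts the intensity further to $d<r$, and it preserves invariance under reversal. A leg with law $Q_\ell\otimes Q_\ell$ is called *standard*.

**Lemma A.2.** *Let $X$ have law $Q_{\ell,r}$.*

*(a) The first crossing of $[x,y]\subset[0,\ell]$ has law $Q_{y-x,r}$.*

*(b) Given that the fall is $d$ and starts at level $u$, the three pieces of $X$ are independent, with laws $Q_{u,d}$, $Q_{d,d}$ and $Q_{\ell-u+d,d}$.*

*Proof.* By the Poisson description, $X$ stopped at level $y$ has law $Q_{y,r}$. Reverse it, stop it at level $y-x$ and reverse again to obtain (a).

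In (b), the other excursions form a Poisson process restricted to depths below $d$. The two halves of the deepest excursion are independent of them and of each other, with law $Q_d=Q_{d,d}$. This gives the first two laws. The third piece is the second half, followed by excursions of depth less than $d$ over a further height $\ell-u$. Its law is therefore $Q_{\ell-u+d,d}$. ∎

We now reveal the falls in decreasing order. For a single path this produces the $r$-extrema of Neveu and Pitman (1989), and reverses the decimation of Le Doussal *et al.* (1999).

Start from a leg $(X,Y)$ with law $Q_{H,1}\otimes Q_{H,1}$, where $H\ge1$, and let a threshold $r=e^{-\tau}$ decrease from $1$. Initially there are two *slopes*, $X$ and $Y$. When $r$ reaches the fall of a slope, *cut* that slope into its three pieces. Let $S_r$ be the number of slopes, and let $\mathcal F_r$ record the levels and sizes of the cuts so far and the slopes in which they occurred. Every slope has height at least $r$, so $S_r$ is finite. Lemma A.2(b) and induction over the cuts give the following property.

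**(C1)** Given $\mathcal F_r$, at a fixed threshold or just after a cut, the slopes are independent and a slope of height $\ell$ has law $Q_{\ell,r}$. A slope with range $[x,y]$ is cut at a level $u\in(x+r,y)$ at rate $du/r$ per unit of $\tau$. In particular, cuts are never simultaneous.

A slope contains only one crossing of any subinterval of its range of length at least $r$. A leg of height at least $r$ that lies in two slopes is therefore specified by these *carriers* and its range $[x,y]$. Suppose that a carrier is cut at level $u$. If $x+r<u<y$, the leg splits and one child goes to each new slope. Otherwise the leg passes intact to the first new slope, if $u\ge y$, or to the third, if $u\le x+r$.

Let $\mathcal L_r$ be the family of legs descended in this way from $(X,Y)$. Their carriers and ranges are $\mathcal F_r$-measurable. By induction, each pair of slopes carries at most one of them. Hence (C1) and Lemma A.2(a) give the next property.

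**(C2)** Given $\mathcal F_r$, a leg of height $\ell$ has law $Q_{\ell,r}\otimes Q_{\ell,r}$. It shares a carrier with at most $S_r$ legs, itself included, and is independent of the others.

This remains true if, by $\mathcal F_r$-measurable rules, we discard legs or replace them by initial legs of height at least $r$, and then continue the process.

Call a leg *long* at threshold $r$ if its height is at least $2r$. Let $N_r$ be the number of legs in $\mathcal L_r$, and $N_r^*$ the number of long ones.

**Lemma A.3.** *There are positive constants $c$ and $C$, depending only on $H$, such that for $r\le1$,*
$$\|S_r\|_{L^2}\le Cr^{-9/4},\qquad \|N_r\|_{L^2}\le Cr^{-q},\qquad EN^*_{r/2}\ge cr^{-q}.$$

*Proof.* We have $S_r\le\Lambda r^{-9/4}$, where $\Lambda$ is the sum of the $9/4$-variations of $X$ and $Y$. For $p>2$, the $p$-variation of a bounded martingale has all moments (Lépingle, 1976). Now $Q_H$ is the law of the modulus of a stopped three-dimensional Brownian motion, and $Q_{H,1}$ conditions it on an event of positive probability. So $\Lambda$ has all moments. This proves the first bound. Since $N_r\le S_r^2$, it also justifies the expectations below.

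Put $A=\sum(\ell/r-1)$, the sum being over the heights $\ell$ of the legs in $\mathcal L_r$. A split replaces the height $y-x$ by $u-x$, $r$ and $y-u+r$. It therefore increases $N$ by two and leaves $A$ unchanged. By (C1), splits occur at total rate $2A$. Between cuts, $dA/d\tau=A+N$. Thus
$$\frac{d}{d\tau}EN=4EA,\qquad \frac{d}{d\tau}EA=EA+EN,\tag{A.1}$$
with initial values $N=1$ and $A=H-1$. The eigenvalues are $q$ and $1-q$, since $q^2=q+4$. For $H=1$,
$$EN=\frac{(q-1)e^{q\tau}+qe^{(1-q)\tau}}{2q-1}\ge\frac{r^{-q}}3,$$
and the solution increases with $H$.

Each leg of $\mathcal L_r$ has a standard initial leg of height $r$. With a fixed positive probability, both falls of this initial leg are less than $r/2$. In that case the descendant at the low corner is long at threshold $r/2$. This proves the third bound.

The same rates show that $M_\tau=e^{-q\tau}(N+qA)$ is a martingale. One cut increases $N$ by at most $2S$, and $N$ has compensator $\int4A\,d\tau$. Hence
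$$EM_\tau^2\le M_0^2+8E\int_0^\tau e^{-2q\tau'}SA\,d\tau'\le M_0^2+\frac8q\int_0^\tau e^{-(q-9/4)\tau'}E(\Lambda M_{\tau'})\,d\tau'.$$
Since $q>9/4$ and $\|M_{\tau'}\|_{L^2}\le\|M_\tau\|_{L^2}$, the right side is at most $M_0^2+C\|M_\tau\|_{L^2}$. So $M$ is bounded in $L^2$, which proves the second bound. ∎

By the Paley–Zygmund inequality, there is $c_0>0$ such that, for a standard leg of height one,
$$\Pr(N_r^*\ge c_0r^{-q})\ge c_0\qquad(r\le1/2).\tag{A.2}$$

The next lemma treats the critical exponent. For a leg, let $V$ be the infimum of the $(q/2)$-variation of $g_1$ over all $0$-passages. The sets $\{V<c\}$ are projections of Borel sets, so $V$ is measurable on the completed probability space. Brownian scaling of the height by $\ell$ multiplies $V$ by $\ell^q$.

**Lemma A.4.** *For a standard leg, $V=\infty$ almost surely.*

*Proof.* Let $\bar V$ be the mean of $V$ for a standard leg of height one. We first show that $\bar V=\infty$. Suppose otherwise.

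Start from $Q_{H,1}\otimes Q_{H,1}$, and remove the middle child at every split. Let $\Sigma$ be the sum of $V$ over all removed legs. Lemma A.1(b) gives $V\ge\Sigma$. The quantities $\tilde N,\tilde A$ of the retained legs satisfy (A.1) with $4$ replaced by $2$. The eigenvalues are then $2$ and $-1$, so we may take Laplace transforms at $q$. This gives
$$(q^2-q-2)\int_0^\infty e^{-q\tau}E\tilde A\,d\tau=1+q(H-1).$$
Middle children appear at rate $2\tilde A$, and by (C2) each is standard of height $e^{-\tau}$ at its birth. Since $q^2-q-2=2$,
$$E\Sigma=\bar V\{1+q(H-1)\}.$$

For $H=1$ this forces $V=\Sigma$ almost surely. After scaling, $Q_{H,1}$ is absolutely continuous with respect to $Q_1$. So $V=\Sigma$ almost surely for every $H$, and $EV$ grows linearly in $H$. On the other hand $V\ge|I|^{q/2}$. For integer $H$, Lemma A.2(a) applied to the unit subintervals of $[0,H]$ gives $E|I|\ge H/3$. Thus $EV\ge(H/3)^{q/2}$, a contradiction because $q>2$.

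Now take $H=1$. For $\lambda\in\mathcal L_r$, let $r^qV_\lambda$ be the value of $V$ for its initial leg of height $r$. For $J>0$, Lemma A.1 gives
$$V\ge r^q\sum_{\lambda\in\mathcal L_r}\min(V_\lambda,J).$$
By (C2), the right side has conditional mean $r^qN_rE\min(V,J)$ and conditional variance at most $J^2r^{2q}N_rS_r$. The expectation of this variance is $O(r^{q-9/4})$, which tends to zero with $r$. So (A.2) gives
$$\Pr\{V\ge c_0E\min(V,J)-1\}\ge c_0.$$
Letting $J\to\infty$, we obtain $\Pr(V=\infty)\ge c_0$.

Finally, the initial and terminal legs of height $1/2$ are standard, and they are independent by the strong Markov property. Lemma A.1(a) gives $\Pr(V<\infty)\le\Pr(V<\infty)^2$. Hence $\Pr(V<\infty)=0$. ∎

**Proof of Theorem 3.1(a).** By Lemma A.4, almost surely $V=\infty$ for every ordered pair of distinct crossings by $m$, in $[0,\infty)$, of an interval with rational end points. Also, $m$ is constant on no interval.

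Suppose that $h=m\circ g_0=m\circ g$, and let $U$ be a component of $\{g\ne g_0\}$. If $h$ were constant on $U$, then $g$ and $g_0$ would be constant there. This would make $U=[0,1]$ and $g_0$ constant. So $U$ contains an interval on which $h$ is not constant and on which $g_0$ and $g$ have disjoint ranges. There $h$ has a crossing of some interval with rational end points. On this crossing, $(g_0,g)$ is a $0$-passage of a leg formed by two distinct crossings of $m$. Hence $g_0$ has infinite $(q/2)$-variation, contrary to the hypothesis. ∎

We next construct the warping functions used in all the lower bounds. Passing from counts at each scale to a Hölder parametrization is a known device; compare Aizenman and Burchard (1999).

Almost surely, $m$ has the following two properties on $[-1,2]$.

**(M1)** For all small $u$, $|m(t)-m(t')|\le2\{u\log(1/u)\}^{1/2}$ whenever $|t-t'|\le u$.

**(M2)** For all small dyadic $r$, every interval of length $\delta_r=r^2\log^2r$ contains both a rise and a drop of $m$ of size at least $r$.

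The first is Lévy's modulus of continuity. The second follows from the Borel–Cantelli lemma, because such an interval contains at least $\log^2r-2$ consecutive cells of the grid $r^2\mathbb Z$.

For dyadic $\rho$, take the first excursion of $m$ above $m(1/2)$, after time $1/2$, whose height is at least $\rho$. Let $t_\rho$ be the location of its maximum. Then $t_\rho\to1/2$ as $\rho\to0$. The two crossings of $[m(t_\rho)-\rho,m(t_\rho)]$ adjacent to $t_\rho$ form a standard leg. Its high corner is $(t_\rho,t_\rho)$. By (M1), the coordinates of its low corner differ by an amount $\Delta_\rho\ge\rho^{2+o(1)}$.

Split this leg down to a dyadic threshold $r\le\rho$, obtaining a chain of $N=N(\rho,r)$ legs. Lemma A.3, Markov's inequality and the Borel–Cantelli lemma show that, almost surely,
$$N(\rho,r)\le(\rho/r)^q|\log r|^3\quad\text{for all small dyadic }\rho\text{ and all dyadic }r\le\rho.\tag{A.3}$$
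By (M2), the crossings in these legs have length at most $\delta_r$. By (M1), their heights are at most $r^{1+o(1)}$.

List the corners of the chain from the summit to the low corner and back, as $z_0,\dots,z_{2N}\in\mathbb R^2$. Put $p=1/\alpha$, and let $P_k$ be the $p$-variation of $z_0,\dots,z_k$ in the maximum norm. Choose $C_0$ with $3C_0^{-\alpha}=(R-1)/2$. Given $w\ge0$, lay out $2N$ consecutive *slots*, the $k$th having length $w+C_0(P_k-P_{k-1})$. Centre their union at $1/2$. Its length is
$$D=2Nw+C_0P_{2N}.$$

A *route of type $i$*, for $i=1,2$, is a continuous function on $[0,1]$ of the following form. Before the slots it rises linearly from $0$ to $t_\rho$, and after them it rises linearly from $t_\rho$ to $1$. In slot $k$ it moves from the $i$th coordinate of $z_{k-1}$ to that of $z_k$ along one linear *ramp*, of duration at least $C_0|z_k-z_{k-1}|^p$. It is constant in the rest of the slot. A ramp that fills the slot is always allowed.

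**Lemma A.5.** *Almost surely, the following statements hold for all $\alpha$ and $R$.*

*(a) If $\rho$ and $D$ are small enough, every route belongs to $\mathbb H_\alpha$. Routes $g_1,g_2$ of the two types differ by $\Delta_\rho$ at the end of slot $N$, and $\|m\circ g_1-m\circ g_2\|\le r^{1+o(1)}$.*

*(b) If $\alpha<\alpha_*$ and $w=0$, then $D\to0$ as $\rho\to0$, uniformly in $r$.*

*(c) Let $\alpha\ge\alpha_*$ and $0<\eta<1/2$. If $\rho$ is of order $r^{1-\alpha_*/\alpha+\eta}$ and $w\le r^{2/\alpha+o(1)}$, then $D\to0$ as $r\to0$.*

*Proof.* We have $|z_l-z_k|^p\le P_l-P_k$ for $k<l$. So a route has $\alpha$-Hölder constant at most $C_0^{-\alpha}$ on the set of slot end points. The same bound holds within each slot. On the union of the slots, the constant is therefore at most $(R-1)/2$. Replacing the route by $t_\rho$ on this union gives a function with Lipschitz constant at most $(R+1)/2$, when $\rho$ and $D$ are small. Adding the two constants shows that the route is in $\mathbb H_\alpha$. Outside the slots $g_1=g_2$, and within a slot both records lie in the range of one leg. This proves (a).

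For a dyadic $r'\in[r,\rho]$, replace each $z_k$ by the latest corner in the list, at or before it, that is already present at threshold $r'$. The sequences for $r'/2$ and $r'$ differ by at most $\delta_{r'}$, and their difference changes at most $2N(\rho,r'/2)$ times. Minkowski's inequality and (A.3) give
$$P_{2N}^{\alpha}\le C\sum_{r'\text{ dyadic},\ r\le r'\le\rho}(r')^2(\rho/r')^{q\alpha}|\log r'|^5.$$
If $q\alpha<2$, the sum is $O(\rho^2|\log\rho|^5)$, which proves (b). If $q\alpha\ge2$, it is at most $r^{2+o(1)}(\rho/r)^{q\alpha}$. In case (c), therefore,
$$D\le r^{2/\alpha+o(1)}(\rho/r)^q=r^{q\eta+o(1)}.\qquad∎$$

**Proof of Theorem 3.1(b).** Take $w=0$ and fix a small $\rho$. For every dyadic $r\le\rho$, Lemma A.5 gives two members of $\mathbb H_\alpha$ at distance at least $\Delta_\rho$ whose records differ by at most $r^{1+o(1)}$. Let $r\to0$ and use the compactness of $\mathbb H_\alpha$. ∎

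**Proof of Theorem 3.2.** Put $f(t,y)=f_1(t)f_{e_1}(y-m(t))$. Then
$$L_n(g)=\frac{n_2^{-1}\sum_j\hat f(g(s_j),y_{2j})}{n_2^{-1}\sum_j\hat f_1(g(s_j))},$$
where $\hat f$ and $\hat f_1$ are kernel estimators of $f$ and $f_1$ from the first data set. For a bounded density, under B2 and B3, such estimators differ from their means by $o_p(1)$ uniformly (Pollard, 1984, Theorem II.37 and Example II.38). The densities are bounded, and uniformly continuous for $t$ in a neighbourhood of $[0,1]$. So the biases vanish uniformly for $t\in[0,1]$ and $y\in\mathbb R$.

The functions $(s,y)\mapsto f(g(s),y)$ and $s\mapsto f_1(g(s))$, for $g\in\mathbb G_0$, form compact sets in the supremum norm. The law of large numbers therefore holds uniformly over them. It follows that $L_n$ converges in probability, uniformly on $\mathbb G_0$, to the continuous functional
$$L(g)=\frac{\int f_1(g(s))f_2(s)\,\varphi\{m(g(s))-m(g_0(s))\}\,ds}{\int f_1(g(s))f_2(s)\,ds},\qquad\varphi=f_{e_1}*f_{e_2}.$$
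The density $\varphi$ has its unique maximum at zero (Bhaumik *et al.*, 2017, Appendix). So $L$ is maximal exactly when $m\circ g=m\circ g_0$, which by Theorem 3.1(a) means $g=g_0$. Compactness of $\mathbb G_0$ completes the proof. ∎

Two more lemmas are needed to handle approximate matching.

**Lemma A.6.** *Let $q'<q$. For a standard leg of height one, there are $\varepsilon_0>0$ and an event $\mathcal A$ of positive probability on which the following holds. For $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-passage contains at least $\varepsilon^{-q'}$ non-overlapping intervals over each of which $h_1$ changes by at least $\varepsilon$.*

*Proof.* Fix $q''$ with $\max(q',5/2)<q''<q$. The *stem* of a long leg at threshold $r$ is its initial leg of height $2r$. Given $\mathcal F_r$, it has law $Q_{2r,r}\otimes Q_{2r,r}$. By Lemma A.1(a), an $\varepsilon$-passage of the long leg contains one of its stem whenever $\varepsilon\le r$.

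Let a stem split down to the threshold $r'=r/\kappa$. Call it *good* if each of these splits satisfies
$$\min\{v-x,\ y-u,\ d-\max(d',r')\}>\theta r.$$
This event belongs to $\mathcal F_{r'}$, since a fall $d'\ge r'$ is revealed by a cut. Let $Z$ be the number of long descendants at threshold $r'$ if the stem is good, and zero otherwise. The conditional law of $Z$ does not depend on $r$ and has finite variance.

By Lemma A.3 with $H=2$, we can choose $\kappa\ge2$ so that the mean number of long descendants exceeds $2\kappa^{q''}$. There are finitely many splits, and each displayed minimum is almost surely positive. Monotone convergence therefore gives $\theta\in(0,1/2)$ with $EZ\ge2\kappa^{q''}$.

Put $r_j=r_0\kappa^{-j}$. Generation $0$ consists of the stems of the long legs of $\mathcal L_{r_0}$. Generation $j+1$ consists of the stems of the long descendants, at threshold $r_{j+1}$, of the good members of generation $j$. Let $G_j$ be the size of generation $j$. By (C2), the conditional variance of $G_{j+1}$ given $\mathcal F_{r_j}$ is at most $CG_jS_{r_j}$. Chebyshev's inequality gives
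$$\Pr\big(G_j\ge r_j^{-q''},\ G_{j+1}<r_{j+1}^{-q''}\big)\le Cr_j^{q''}ES_{r_j}\le C'r_j^{1/4}.$$
The constants do not depend on $r_0$. For small $r_0$, these bounds sum to less than $c_0/2$, while $\Pr(G_0\ge r_0^{-q''})\ge c_0$ by (A.2). So, with positive probability, $G_j\ge r_j^{-q''}$ for every $j$. Let $\mathcal A$ be the part of this event on which all splits down to $r_0$ have margin greater than $\varepsilon_0$. It has positive probability for small $\varepsilon_0\le\theta r_0$.

On $\mathcal A$, take the largest $j$ with $\varepsilon\le\theta r_j$. By Lemma A.1, an $\varepsilon$-passage contains non-overlapping $\varepsilon$-passages of all members of generation $j$. Over each, $h_1$ changes by at least $2r_j-2\varepsilon\ge\varepsilon$. Their number is at least $\{\theta/(\kappa\varepsilon)\}^{q''}$, which exceeds $\varepsilon^{-q'}$ if $\varepsilon_0$ is small. ∎

**Lemma A.7.** *Almost surely, for every rational $\gamma\in(0,1)$ and every $\eta>0$, the following holds for all small dyadic $\varepsilon$. Let $g_0,g\in\mathbb G$ satisfy $\|m\circ g-m\circ g_0\|\le\varepsilon$. Suppose that $\|g-g_0\|$ and the length of the range of $g_0$ are both at least $\varepsilon^{2\gamma}$. Then there is an interval, on which the oscillation of $g_0$ is at most $\varepsilon^{2\gamma}$, that contains at least $\varepsilon^{\eta-(1-\gamma)q}$ non-overlapping intervals over each of which $g_0$ changes by at least $\varepsilon^{2+\eta}$.*

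*Proof.* It suffices to treat fixed $\gamma$ and small $\eta$. Choose $\gamma'\in(\gamma,1)$ and $q'<q$ with $(1-\gamma')q'>(1-\gamma)q-\eta>0$. Put
$$\ell=\varepsilon^{\gamma'},\qquad k=\lceil\log^2\varepsilon\rceil,\qquad\Delta=\varepsilon^{2\gamma},$$
and let $c=\Pr(\mathcal A)$, with $\mathcal A$ from Lemma A.6.

First let $X$ and $Y$ be independent two-sided Brownian motions. Consider the bands $[x,y]=[(i-1)\ell,i\ell]$, $i=1,\dots,k$. Each of $X$ and $Y$ has a first crossing of the band on either side of the origin, and these crossings form four standard legs. Call the band *blocking* if two conditions hold:

* all four legs, scaled to height one, belong to $\mathcal A$;
* none of the four one-sided motions has an excursion above $x$ with height in $[\ell-3\varepsilon,\ell)$ before it reaches $y$.

The four crossings are independent, so two applications of the Cauchy–Schwarz inequality show that the first condition has probability at least $c^4$. By gambler's ruin, the second fails with probability at most $12\varepsilon/\ell$. Different bands are independent by the strong Markov property. So, for small $\varepsilon$, a blocking band exists except with probability at most $(1-c^4/2)^k$.

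Suppose that a $3\varepsilon$-matched pair starts at $(0,0)$ and that $\max(h_1,h_2)$ reaches $k\ell$. For a blocking band, let $s''$ be the first time that $\max(h_1,h_2)=y$, and let $s'$ be the last earlier time that $\min(h_1,h_2)\le x$. Until time $s''$, each coordinate stays between the first points to the left and right of the origin at which its curve hits $y$. On $[s',s'']$, each stays in the closure of a single component of the preimage of $(x,y)$ and reaches height at least $y-3\varepsilon$. By the second condition, that closure is one of the first crossings.

We therefore have a $3\varepsilon$-passage of one of the four legs. By Lemma A.6, $h_1$ changes by at least $3\varepsilon$ over at least $\{\ell/(3\varepsilon)\}^{q'}$ non-overlapping intervals. Applying the argument also to $-X$ and $-Y$ covers pairs for which $\min(h_1,h_2)$ reaches $-k\ell$.

Now take $a,a'\in[0,1]\cap\varepsilon^3\mathbb Z$ with $|a-a'|\ge2\Delta/3$. The processes $m(a+t)-m(a)$ and $m(a'+t)-m(a')$, $|t|\le\Delta/3$, can be extended to independent two-sided Brownian motions. There are $O(\varepsilon^{-6})$ such pairs, and $\varepsilon^{-6}(1-c^4/2)^k$ is summable over dyadic $\varepsilon$. Almost surely, the preceding conclusion thus holds for all pairs once $\varepsilon$ is small.

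Choose $s^*$ with $|g(s^*)-g_0(s^*)|\ge\Delta$. Follow $(g_0,g)$ from $s^*$ until one coordinate has moved by $\Delta/4$. This happens in at least one direction, by the assumption on the range of $g_0$. Let $a,a'$ be the grid points nearest to $g_0(s^*),g(s^*)$, and prefix the straight segment from $(a,a')$ to this path. By (M1), $m$ changes by at most $\varepsilon/2$ in each coordinate along that segment. After centring at $a$ and $a'$, the whole path is therefore $3\varepsilon$-matched, and it stays in $[-\Delta/3,\Delta/3]^2$.

By (M2), one of its heights has oscillation at least $\varepsilon^{\gamma+o(1)}>2k\ell$. Hence $m\circ g_0$ changes by at least $3\varepsilon$ over at least $\{\ell/(3\varepsilon)\}^{q'}-1$ non-overlapping intervals, at most one interval being lost to the prefix. By (M1), $g_0$ changes by at least $\varepsilon^{2+\eta}$ over each of them. The choice of $\gamma'$ and $q'$ gives the stated count. ∎

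**Proof of Theorem 4.1.** For the lower bound in (a), use Lemma A.5(a) and (c) with $w=0$. For every small dyadic $r$ we obtain two members of $\mathbb H_\alpha$, at distance at least $r^{2(1-\alpha_*/\alpha+\eta)+o(1)}$, whose records differ by at most $r^{1+o(1)}$. The bound follows because $\omega_\alpha$ is non-decreasing and $\eta$ is arbitrary.

The upper bound is trivial if $\alpha=\alpha_*$. Otherwise take a rational $\gamma$ with $0<\gamma<1-\alpha_*/\alpha$, so that $(1-\gamma)q>2/\alpha$. Suppose that $\omega_\alpha(\varepsilon)>\varepsilon^{2\gamma}$ for a small dyadic $\varepsilon$. Each interval provided by Lemma A.7 has length at least $(\varepsilon^{2+\eta}/R)^{1/\alpha}$, so
$$\varepsilon^{\eta-(1-\gamma)q+(2+\eta)/\alpha}\le R^{1/\alpha}.$$
For small $\eta$ the exponent is negative, and the inequality fails for small $\varepsilon$. This proves (a).

In (b), let $g_0$ have $J$ monotone pieces, and take any rational $\gamma\in(0,1)$. If $\|g-g_0\|\ge\varepsilon^{2\gamma}$, then the total variation of $g_0$ on the interval of Lemma A.7 is at least $\varepsilon^{2+2\eta-(1-\gamma)q}$ and at most $J\varepsilon^{2\gamma}$. Since $2-(1-\gamma)q<2\gamma$, this is impossible for small $\eta$ and $\varepsilon$. ∎

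**Proof of Theorem 4.2(a).** We use routes with $\rho$ as in Lemma A.5(c). At the end of slot $N$, the value of a route depends only on its type, and the two values differ by
$$\Delta_\rho\ge r^{2(1-\alpha_*/\alpha+\eta)+o(1)}.\tag{A.4}$$

Suppose first that $\sigma=0$. Let $r$ be the largest small dyadic number with $C_0\delta_r^p\le1/n$, so that $r=n^{-\alpha/2+o(1)}$. Take $w=2/n$. Every slot contains two consecutive design points, and we let both ramps run from one of them to the other. The two routes then have identical records at all design points. Hence $\mathcal R_n(\tilde g)\ge\Delta_\rho/2$ for every estimator. Letting $\eta\downarrow0$ in (A.4) proves the claim. This argument applies with any fixed error distribution.

Now let $\sigma>0$. Take a dyadic $r$ of order $n^{-\alpha/(2+2\alpha)-\eta}$. Give every ramp the duration $b=C_0\delta_r^p$, and put $w=(2\log^2n+1)b$. Lemma A.5(c) applies. Call the initial part of length $w$ of each slot its *window*. We choose the starting times of the ramps at random, so that the two types have almost the same mean record.

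Fix a slot. Measure time in units of $b$, with the origin $\log^2n$ units after the start of the window. Let $F_i$ be the height along a ramp of type $i$ that starts at time $0$, rescaled affinely to equal $0$ before the ramp and $1$ after it. The rescaling is the same for both types. Also $0\le F_i\le1$, because the ramp stays within a crossing. Put $\psi(u)=e^{-|u|/2}/4$ and
$$\psi_i=F_i*\psi'=\psi+(F_i-1_{[0,\infty)})*\psi'.$$
The function $F_i-1_{[0,\infty)}$ is supported on $[0,1]$ and bounded by one, and $|\psi'|=\psi/2$. So $|\psi_i-\psi|\le e^{1/2}\psi/2\le\psi$. Since $\int\psi'=0$, each $\psi_i$ is a probability density, bounded by $2\psi$.

Start the ramp of type 1 at a time with density $\psi_2$, and the ramp of type 2 at a time with density $\psi_1$. The mean heights then agree exactly:
$$F_1*\psi_2=F_1*F_2*\psi'=F_2*\psi_1.$$
To keep the ramps inside the window, condition the starting times to lie in $[-\log^2n,\log^2n]$. This changes each mean by $O\{\exp(-\tfrac12\log^2n)\}$.

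Do this independently in all slots. We obtain two priors $\pi_1,\pi_2$ on $\mathbb H_\alpha$. Under $\pi_i$, write the vector $(m(g_0(j/n)))_{j\le n}$ as $\mu_i+\xi_i$, where $\mu_i$ is its mean. Then $|\mu_1-\mu_2|\to0$. The vector $\xi_i$ vanishes outside the windows. Its restrictions to the windows are independent and centred, and each has squared Euclidean norm at most
$$(nw+1)r^{2+o(1)}=nr^{2+2/\alpha+o(1)}+r^{2+o(1)}\to0.$$
By Hoeffding's lemma, $E\exp(a^{\mathsf T}\xi_i)\le\exp(\sigma^2|a|^2/4)$ for all $a$, once $n$ is large.

Let $W$ have distribution $N(0,\tfrac12\sigma^2I_n)$, and take $\xi_1,\xi_2,W$ independent. Under hypothesis $i$, draw $g_0$ from $\pi_i$, let the first data set be free of error, and give the second the errors $\xi_{3-i}+W$. These errors are independent of $g_0$ and satisfy B5. The second data set is then
$$\mu_i+\xi_1+\xi_2+W.$$
The total variation distance between the two hypotheses is at most that between $\mu_1+W$ and $\mu_2+W$, which tends to zero. Hence $\mathcal R_n(\tilde g)\ge\{1/2-o(1)\}\Delta_\rho$, uniformly over estimators. Letting $\eta\downarrow0$ in (A.4) gives the exponent $(\alpha-\alpha_*)/(1+\alpha)$. ∎

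**Proof of Theorem 4.2(b).** Let $u$ be the bin width. By (M1), the approximation errors of $\hat m_1$ for $m$ and of $\hat m_2$ for $m\circ g_0$ are at most $u^{\alpha/2+o(1)}$, uniformly in $g_0\in\mathbb H_\alpha$. By B5, with probability $1-O(1/n)$, all bin means of the errors are at most $\sigma(nu)^{-1/2}\log n$ in absolute value. On this event, the definition (2.3) and the choice of $u$ give
$$\|m\circ\check g_n-m\circ g_0\|\le2\|\hat m_1-m\|+2\|\hat m_2-m\circ g_0\|\le u^{\alpha/2+o(1)}.$$
Theorem 4.1(a) now yields $\|\check g_n-g_0\|\le u^{\alpha-\alpha_*+o(1)}=n^{-\beta+o(1)}$. The loss is at most one, so the complementary event contributes $O(1/n)$ to the risk. ∎
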